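# Sequential Complexity of Quadratic Optimization: Conditional Lower Bounds for Interior-Point Methods and Control Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Newton steps are needed for a convex quadratic problem with \(m\) bound constraints and explicitly given data. For every \(\delta>0\) we encode \(T\) successive applications of a Boolean circuit of size \(s\) in one such problem, with \(m\le s^{O(1)}T^{3+\delta}\) and condition number \(\kappa\le s^{O(1)}T^2\log^3T\). It has to be solved only to inverse polynomial accuracy. Assume that polynomially many processors cannot accelerate every iterated computation by a fixed power of \(T\). Then no method whose iterations have polynomial work and polylogarithmic depth can manage with \(m^{1/3-\delta}\) or \(\kappa^{1/2-\delta}\) iterations, up to factors polylogarithmic in the size and the accuracy. The first bound also holds for linear programming, and the second exponent is optimal. Under the same assumption, such a method cannot reduce the time-invariant LQ problem with \(n\) bounded inputs to \(n^{1/2-\delta}\) standard LQ problems.

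**Key Words.** Control problems, Bound constraints, Interior-point methods, Lower bounds, Parallel complexity.

**AMS Classification.** 90C20, 90C51, 90C60, 49N10.

## 1. Introduction

Faybusovich and Moore [9] carried the path-following technique of Nesterov and Nemirovsky [17] over to convex quadratic problems with \(m\) quadratic constraints in a Hilbert space. Their algorithm makes \(O(\sqrt m\log(m/\varepsilon))\) Newton steps. For a control problem, each step is essentially one LQ problem without inequality constraints. The price of the inequality constraints can thus be counted in LQ problems, and one would like to know how low this price can be. Could a better method need only polylogarithmically many?

The familiar lower bounds leave this open. Those of [22] and [7] concern particular algorithms or a particular central trajectory. The result of [1] covers all self-concordant barriers, but it uses very large coefficients and addresses strong polynomiality. Oracle bounds [15], [16], [20] hide the data from the algorithm. A Newton method reads all the data, and it solves the quadratic examples of [16] and [20] in one step.

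In this paper we obtain lower bounds for explicit problems, with no restriction on the barrier, the trajectory, or the step rule. We use only one property of a Newton step: it can be performed quickly in parallel [6]. A method with few steps is therefore a fast parallel algorithm. We show that a method with \(m^{1/3-\delta}\) steps would accelerate every iterated computation by a fixed power of its length, and in particular would break the time-lock puzzle of [19]. The same holds for \(\kappa^{1/2-\delta}\) steps, where \(\kappa\) is the condition number of the cost.

The encoding theorem is unconditional. The lower bounds assume that this universal acceleration is impossible. Under that assumption, exact Newton steps cannot improve the exponent of \(\kappa\) attained by the accelerated projected gradient method [16], [18]. In terms of \(m\) we fall short of the upper exponent \(1/2\).

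It is classical that a linear program can evaluate a circuit [8]. In that encoding every gate may double the error, so \(\log(1/\varepsilon)\) must grow linearly with the length of the computation. Algebraic fingerprints avoid this loss [10]–[12]. In particular, the public-coin proofs with logarithmic-space verifiers of Goldwasser, Kalai, and Rothblum [11] give Markov decision problems, and hence linear programs, which are P-hard at inverse polynomial accuracy. This is the closest earlier result known to us. Under our assumption it yields a lower bound \(m^c\) with an unspecified \(c>0\).

Our construction uses tree fingerprints of the sum-check type [14], [5], local distributions as in [21] and [12], and the disjunctions of Balas [3]. Two further ingredients produce the exponents. The fingerprint retries every failed test, so that almost none of its length is wasted. Its repetitions are scaled so that their Euclidean conditioning deteriorates only logarithmically.

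## 2. Fingerprints, Local Distributions, and Polyhedral Cones

Given a rational matrix \(M\) with \(m\) columns, a rational vector \(b\), and a rational \(\rho\ge0\), consider the problem

\[
J(u)=|Mu-b|^2+\rho|u|^2\to\min, \tag{1}
\]
\[
u_i(u_i-1)\le0,\qquad i=1,2,\ldots,m. \tag{2}
\]

Here \(|\cdot|\) is the Euclidean norm. This is a special case of the problem in [9], and its analytic center is \((\frac12,\ldots,\frac12)\). For \(\rho>0\), let \(\kappa\) be the ratio of the extreme eigenvalues of \(M^{\mathsf T}M+\rho I\). Logarithms are to base 2.

In this section we construct linear equations whose nonnegative approximate solutions perform one step of a computation almost without amplifying errors.

Fix an even integer \(R\ge10\). The letter \(C\) denotes constants which depend only on \(R\) and may change from line to line. Given an integer \(s\ge2\), let \(h\) be the least positive integer with \((Rh)^h\ge2s\). Set \(t=Rh\) and \(D=Rt\). Let \(p\) be the least prime not smaller than \((2D)^R\), let \(\mathbb F\) be the field with \(p\) elements, and set

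\[
w=t^h,\qquad P=p^t,\qquad \gamma=P^{-1+5/R}. \tag{3}
\]

Then \(P\) is a perfect square and \(\gamma\le\frac12\). The minimality of \(h\) gives \(t^h\le s^C\), and \(p\le2(2D)^R\). Hence every quantity of the form \(t^{O(t)}\), in particular \(P\), is at most \(s^C\).

Identify the coordinates of \(z\in\mathbb F^w\) with the leaves of the complete \(t\)-ary tree of height \(h\). For a leaf \(v\) set \(\varphi_v(0)=z_v\). Given \(\xi\in\mathbb F^t\), define for \(j=1,\ldots,t\)

\[
\psi_v(j)=\sum_{i=0}^{j-1}\xi_j^{\,i}\,\varphi_v(i), \tag{4}
\]
\[
\varphi_v(j)=\sum_{k=0}^{t-1}\sum_{i=1}^{R}\xi_j^{\,kR+i-1}\,\psi_{v_k}(j-i). \tag{5}
\]

Relation (4) applies to all vertices, and (5) to internal vertices \(v\) with children \(v_0,\ldots,v_{t-1}\). Undefined terms are omitted.

We call \(\varphi_v(j)\) and \(\psi_v(j)\) *symbols of time* \(j\). Their values are linear in \(z\) and do not depend on \(\xi_{j+1},\ldots,\xi_t\). Each right-hand side is a polynomial in \(\xi_j\) of degree less than \(D\), whose coefficients are symbols of earlier times. If \(o\) is the root, the *fingerprint* of \(z\) is

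\[
H_\xi(z)=(\psi_o(1),\ldots,\psi_o(t))\in\mathbb F^t. \tag{6}
\]

Denote by \(\mathcal O\) the set of symbols in (6).

Fix a leaf \(a\) and a value \(\beta\in\mathbb F\). Let \(\Sigma_a\) consist of the symbols of the vertices on the path from \(a\) to \(o\) and of their children. It has at most \(t^4\) elements. Set \(K=D+t+1\). Introduce a real variable \(x[\xi,S,\alpha]\) for every \(\xi\in\mathbb F^t\), every \(S\subset\Sigma_a\) with at most \(K\) elements, and every assignment \(\alpha\in\mathbb F^S\). We impose three groups of equations.

For \(S\) with fewer than \(K\) elements and \(\sigma\in\Sigma_a\setminus S\),

\[
x[\xi,S,\alpha]=\sum_{\alpha_\sigma\in\mathbb F}x[\xi,S\cup\{\sigma\},(\alpha,\alpha_\sigma)]. \tag{7}
\]

If \(\xi\) and \(\xi'\) agree up to the largest time occurring in \(S\) (no condition if \(S\) is empty), then

\[
x[\xi,S,\alpha]=x[\xi',S,\alpha]. \tag{8}
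\]

If \(\alpha\) gives \(\varphi_a(0)\) a value other than \(\beta\), or violates a relation (4) or (5) all of whose symbols lie in \(S\), then

\[
x[\xi,S,\alpha]=0. \tag{9}
\]

There are at most \(t^{O(t)}\le s^C\) variables and equations. The *mass* \(\mu(x)\) is the variable with \(\xi=0\) and \(S=\emptyset\).

For \(z\in\mathbb F^w\), let \(x^z[\xi,S,\alpha]\) be 1 if \(\alpha\) lists the values of \(S\) computed from \(z\) and \(\xi\), and 0 otherwise. If \(z_a=\beta\), then \(x^z\) satisfies (7)–(9) and has mass 1. For arbitrary \(z\), set \(\gamma_z=1\) if \(z_a=\beta\), and \(\gamma_z=\gamma\) otherwise.

**Proposition 2.1.** *Let \(x\ge0\), and let \(r\) be the vector of residuals of (7)–(9). For every \(z\in\mathbb F^w\),*

\[
\frac1P\sum_{\xi\in\mathbb F^t}x[\xi,\mathcal O,H_\xi(z)]\le\gamma_z\,\mu(x)+s^C|r|. \tag{10}
\]

**Proof.** Suppose first that \(r=0\). By (7) and (8), every variable is at most \(\mu(x)\). This settles the case \(z_a=\beta\), so let \(z_a\ne\beta\).

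A *history* of length \(j\le t\) is a sequence \(\eta=(\xi_1,\alpha_1,\ldots,\xi_j,\alpha_j)\) of elements of \(\mathbb F\). We attach to it symbols \(\sigma_1,\ldots,\sigma_j\), where \(\sigma_i\) has time \(i\) and depends only on the first \(i-1\) pairs. We regard \(\alpha_i\) as a claimed value of \(\sigma_i\). The claim is *true* if it is the value computed from \(z,\xi_1,\ldots,\xi_i\), and *false* otherwise. Every history also carries the false claim \(\alpha_0=\beta\) about \(\sigma_0=\varphi_a(0)\).

The symbols are selected by the following rules, starting with (A) and the vertex \(v=a\).

(A) Select \(\sigma_j=\psi_v(j)\). If the claim is true, or if \(v=o\), apply (A) again at the next time. Otherwise pass to (B).

(B) Let \(v'\) be the parent of \(v\). Select \(\sigma_j=\varphi_{v'}(j)\) for at most \(R\) consecutive times \(j\). At the first false claim, replace \(v\) by \(v'\) and return to (A). After \(R\) true claims, return to (A) with the same \(v\).

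Whenever (A) is applied, a false claim has been made about some \(\varphi_v(i)\) with \(i<j\). Whenever (B) is applied, a false claim has been made about some \(\psi_v(i)\) with \(j-R\le i<j\). Thus the right-hand side of the relation defining \(\sigma_j\) always contains a symbol with a false claim.

Set
\[
\pi(\eta)=x[\xi,\{\sigma_0,\ldots,\sigma_j\},(\alpha_0,\ldots,\alpha_j)],\qquad \xi=(\xi_1,\ldots,\xi_j,0,\ldots,0).
\]
Let \(\eta\) have length \(j-1\), and let \(\alpha^*(\xi_j)\) be the true value of \(\sigma_j\). By (7) and (8), for every \(\xi_j\),

\[
\sum_{\alpha_j}\pi(\eta,\xi_j,\alpha_j)=\pi(\eta). \tag{11}
\]

We also have

\[
\sum_{\xi_j}\pi(\eta,\xi_j,\alpha^*(\xi_j))\le D\,\pi(\eta). \tag{12}
\]

To prove (12), let \(S'\) consist of \(\sigma_0,\ldots,\sigma_{j-1}\) and the symbols on the right-hand side of the relation defining \(\sigma_j\). This set has at most \(K-1\) elements, all of time less than \(j\). By (7), \(\pi(\eta)\) is the sum of \(x[\xi,S',\alpha']\) over the assignments \(\alpha'\) extending the claims of \(\eta\). By (8), these numbers do not depend on \(\xi_j\).

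Expand \(\pi(\eta,\xi_j,\alpha^*(\xi_j))\) over the same assignments. The term belonging to \(\alpha'\) is at most \(x[\xi,S',\alpha']\). By (9), it vanishes unless the polynomial with coefficients taken from \(\alpha'\) agrees at \(\xi_j\) with the polynomial with true coefficients. These polynomials are different, because one of the claims is false. They agree at fewer than \(D\) points, and (12) follows.

Let \(\nu(\eta)\) be the number of true claims in \(\eta\). Set \(\lambda=p/D\ge1\) and
\[
Z_j=p^{-j}\sum_{\eta\text{ of length }j}\lambda^{\nu(\eta)}\pi(\eta).
\]
By (11) and (12), \(Z_j\le(1+\lambda D/p)Z_{j-1}=2Z_{j-1}\). Hence

\[
Z_t\le2^t\mu(x). \tag{13}
\]

Now fix \(\xi\). Split \(x[\xi,\mathcal O,H_\xi(z)]\) by (7) according to the values of \(\sigma_0,\sigma_1,\ldots,\sigma_t\) in turn. A symbol which already belongs to \(\mathcal O\) keeps its value, and by (9) only the value \(\beta\) survives for \(\sigma_0\). The sets involved have at most \(2t+1\le K\) elements. We obtain one term for each history with the given \(\xi\) in which all claims about symbols of \(\mathcal O\) are true. That term is at most \(\pi(\eta)\).

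In such a history no false claim is made under (A) at the root. Every false claim under (A) is therefore followed by one of three outcomes of (B):

- a false claim, which happens at most \(h\) times, since \(v\) moves up;
- \(R\) true claims, which happens at most \(t/R=h\) times;
- the end of the history, which happens at most once.

Thus at most \(3h+1\le4h\) of the claims \(1,\ldots,t\) are false, and \(\nu(\eta)\ge t-4h\). By (13) and \((2D)^t\le p^h\), the left-hand side of (10) is at most
\[
\lambda^{-(t-4h)}Z_t\le(2D)^tp^{-t+4h}\mu(x)\le p^{-t+5h}\mu(x)=\gamma\mu(x).
\]

Finally, let \(r\) be arbitrary. Every step above is linear in \(x\), and there are at most \(2P^2\) histories. We derived (10) by adding nonnegativity inequalities and at most \(s^C\) instances of (7)–(9), with multipliers of absolute value at most \((2\lambda)^t\le s^C\). The residuals therefore contribute at most \(s^C|r|\). \(\square\)

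We next reduce \(\gamma\) by repetition. Let \(L\ge1\) and \(\Omega_\ell=(\mathbb F^t\times\mathbb F^t)^\ell\) for \(0\le\ell\le L\). Call \(\omega=(\xi^1,g^1,\ldots,\xi^\ell,g^\ell)\) *consistent* with \(z\) if \(g^i=H_{\xi^i}(z)\) for all \(i\). There are \(P^\ell\) such sequences. Let \(c_\ell(z)\in\mathbb R^{\Omega_\ell}\) be the unit vector equal to \(P^{-\ell/2}\) on them and to zero elsewhere. Write \(c=c_L\).

A *block* \(X\) *of type* \((a,\beta)\) consists of a copy \(x_\omega\) of the variables \(x\) for every \(\omega\in\Omega_0\cup\cdots\cup\Omega_{L-1}\), together with a vector \(Y_L\in\mathbb R^{\Omega_L}\). For \(\ell<L\), define \(Y_\ell\in\mathbb R^{\Omega_\ell}\) by \(Y_\ell[\omega]=\mu(x_\omega)\). The equations of the block are (7)–(9) for every \(x_\omega\), and

\[
\sqrt P\;Y_{\ell+1}[\omega,\xi,g]=x_\omega[\xi,\mathcal O,g],\qquad \omega\in\Omega_\ell,\quad \ell<L,\quad \xi,g\in\mathbb F^t. \tag{14}
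\]

Write \(\mu(X)=Y_0\) and \(Y(X)=Y_L\). If \(z_a=\beta\), these equations have the solution \(X^z\) given by \(x_\omega=c_\ell(z)[\omega]\,x^z\) and \(Y_L=c(z)\). Its entries lie in \([0,1]\), its mass is 1, and \(|X^z|^2\le Ls^C\).

**Proposition 2.2.** *Let \(X\ge0\) be a block of type \((a,\beta)\) with residual vector \(r\). For every \(z\in\mathbb F^w\),*

\[
\langle c(z),Y(X)\rangle\le\gamma_z^L\,\mu(X)+Ls^C|r|. \tag{15}
\]

**Proof.** Let \(r_\omega\) collect the residuals of (7)–(9) and (14) at \(\omega\). By (14) and Proposition 2.1,
\[
\begin{aligned}
\langle c_{\ell+1}(z),Y_{\ell+1}\rangle
&\le\sum_{\omega\in\Omega_\ell}c_\ell(z)[\omega]\Big(\frac1P\sum_\xi x_\omega[\xi,\mathcal O,H_\xi(z)]+|r_\omega|\Big)\\
&\le\gamma_z\langle c_\ell(z),Y_\ell\rangle+s^C\sum_{\omega\in\Omega_\ell}c_\ell(z)[\omega]\,|r_\omega|.
\end{aligned}
\]
The last sum is at most \(|r|\) by the Cauchy–Schwarz inequality. Induction on \(\ell\) gives (15). \(\square\)

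We now regard \(z\in\mathbb F^w\) as the content of \(w\) memory cells. An *instruction* is specified by a cell \(a\) and a table \(\tau:\mathbb F\to\mathbb F^w\). It performs the map

\[
z\mapsto z'=z+\tau(z_a). \tag{16}
\]

Let \(U_\beta\) be the permutation matrix on \(\mathbb R^{\Omega_L}\) which replaces every \(g^i\) by \(g^i+H_{\xi^i}(\tau(\beta))\). Since \(H_\xi\) is linear, \(U_\beta c(z)=c(z+\tau(\beta))\).

To the instruction we attach a block \(X_\beta\) of type \((a,\beta)\) for each \(\beta\in\mathbb F\). Given an input vector \(V\in\mathbb R^{\Omega_L}\), we add to the equations of these blocks

\[
\sum_\beta\mu(X_\beta)=1,\qquad \sum_\beta Y(X_\beta)=V. \tag{17}
\]

The output vector is defined by

\[
V'=\sum_\beta U_\beta Y(X_\beta). \tag{18}
\]

If \(V=c(z)\), the equations have the solution \(X_{z_a}=X^z\), with all other blocks zero. We call it the *exact solution*. Its output is \(c(z')\).

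**Proposition 2.3.** *Let the blocks \(X_\beta\) be nonnegative, and let \(r\) be the residual vector of their equations and of (17). For \(z\in\mathbb F^w\), set \(d=1-\langle c(z),V\rangle\) and \(d'=1-\langle c(z'),V'\rangle\). Then, with \(\Gamma=Ls^C\),*

\[
d'\le(1+2\gamma^L)\,d+\Gamma|r|, \tag{19}
\]
\[
\mu(X_{z_a})\ge1-2d-\Gamma|r|. \tag{20}
\]

**Proof.** Let \(W=\sum_{\beta\ne z_a}\mu(X_\beta)\). By (15) and (17),
\[
1-d\le(1-W)+\gamma^LW+Ls^C|r|.
\]
Since \(\gamma^L\le\frac12\), we obtain \(W\le2d+Ls^C|r|\). Together with the first equation in (17), this gives (20).

All terms in (18) are nonnegative, and \(U_{z_a}\) is orthogonal. Hence, by (15) and (17) again,
\[
1-d'\ge\langle c(z),Y(X_{z_a})\rangle\ge1-d-\gamma^LW-Ls^C|r|.
\]
Substituting the bound for \(W\), we arrive at (19). \(\square\)

**Remark.** The system has at most \(s^CP^{2L}\) variables, and its amplification factor is \(1+2P^{-L(1-5/R)}\). For large \(R\), amplification \(1+1/q\) thus costs little more than \(q^2\) variables. The coefficient \(\Gamma\) of the residual grows only like \(\log q\).

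## 3. Complexity Estimates for Parallel Algorithms

By a *circuit* we mean a Boolean circuit of two-input NAND gates, listed in topological order, with equally many inputs and outputs. Its *size* is the number of inputs plus the number of gates. We denote by \(f^T\) the \(T\)th iterate of the circuit \(f\).

**Theorem 3.1.** *For every \(\delta>0\) there is a constant \(C\) with the following property. Given a circuit \(f\) of size \(s\ge2\), a Boolean input \(z\), and integers \(2\le q\le T\), one can construct an integer matrix \(M\) and a rational vector \(b\), with work \((sT)^C\) and parallel depth \((\log sT)^C\), such that:*

(a) *\(M\) has at most \(s^Cq^{2+\delta}T\) rows and columns, and \(\|M\|\le s^C\). The entries of \(b\) lie in \([0,1]\) and have a common denominator at most \((sq)^C\).*

(b) *If the first bit of \(f^T(z)\) is 1, then \(Mu=b\) has a solution satisfying (2), with \(|u|^2\le s^CT\log q\).*

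(c) *If this bit is 0, then for every \(u\ge0\),*

\[
|Mu-b|^2\ge\Delta:=\frac{e^{-T/q}}{s^C\,T\log^2q}. \tag{21}
\]

**Proof.** Choose \(R\) so that \(2/(1-5/R)\le2+\delta\).

We first express \(f\) by instructions (16). Use one cell for each gate, and an input cell and a buffer for each input. This requires at most \(2s\le w\) cells. Initially the input cells contain \(z\) and all other cells are zero.

To evaluate a gate, add its two arguments to its cell. Then read this cell, and replace the value 2 by 0 and any other value by 1. After all gates have been evaluated, copy the outputs to the buffers, clear the input cells, copy the buffers to the input cells, and clear the buffers and gate cells. End with an instruction which reads the first input cell and has \(\tau=0\). This *pass* consists of at most \(5s\) instructions. We repeat it \(T\) times.

Let \(L\) be the least integer such that

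\[
\gamma^L\le\frac1{20sq}. \tag{22}
\]

Then \(L\le s^C\log q\). Also \(\gamma^{-L}\le20sqP\), so that \(P^{2L}\le s^Cq^{2+\delta}\).

The vector \(u\) consists of the blocks of all instructions. For the first instruction take \(V=c(z^0)\), where \(z^0\) is the initial memory. For each later instruction, substitute for \(V\) the output (18) of its predecessor. The system \(Mu=b\) consists of the equations of all instructions and one further equation: \(\mu(X_0)=0\) for the last instruction.

The bounds on the dimensions and on \(b\) follow. Every row and every column of \(M\) has at most \(s^C\) nonzero entries, of absolute value at most \(s^C\). Hence \(\|M\|\le s^C\), which proves (a).

The index of a variable or an equation has \(O(\log sT)\) bits. Each entry of \(M\) or \(b\) is computed in polylogarithmic time from its indices, the relevant instructions, and fingerprints of the form \(H_\xi(\tau(\beta))\) or \(H_\xi(z^0)\). All these fingerprints are obtained in \(t=O(\log s)\) parallel rounds of (4) and (5). This gives the stated work and depth.

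If the first bit of \(f^T(z)\) is 1, take the exact solution for every instruction. The last instruction reads 1, so its block \(X_0\) vanishes. Moreover, \(|u|^2\le5sT\cdot Ls^C\). This proves (b).

Suppose now that the bit is 0. Let \(u\ge0\) and \(r=Mu-b\), and let \(r_j\) be the part of \(r\) belonging to the \(j\)th instruction. Apply Proposition 2.3 along the true computation, starting from \(d=0\). By (19), (22), and the Cauchy–Schwarz inequality, at every instruction
\[
d\le(1+2\gamma^L)^{5sT}\,\Gamma\sum_j|r_j|\le e^{T/(2q)}\,\Gamma\sqrt{5sT}\,|r|.
\]
In the true computation the last instruction reads 0. By (20) and the last equation of the system,
\[
|r|\ge\mu(X_0)\ge1-3e^{T/(2q)}\,\Gamma\sqrt{5sT}\,|r|.
\]
Thus \(|r|^2\ge e^{-T/q}/(80sT\Gamma^2)\), which gives (21). \(\square\)

We say that a problem is *solved to accuracy* \(\varepsilon\) if its optimal value is found with error at most \(\varepsilon\). An \(\varepsilon\)-optimal feasible point provides such a value.

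**Corollary 3.1.** *For every \(\delta>0\) there is a constant \(C\) such that the first bit of \(f^T(z)\) is determined by solving to accuracy \(\varepsilon\) one problem (1), (2) with*

\[
m\le s^CT^{3+\delta},\qquad \kappa\le s^CT^2\log^3T,\qquad 1/\varepsilon\le s^CT\log^2T. \tag{23}
\]

**Proof.** Apply Theorem 3.1 with \(q=T\). Let \(\varepsilon\) and \(\rho\) be the largest powers of two not exceeding \(\Delta/4\) and \(\Delta/(4s^CT\log T)\), respectively. The optimal value is at most \(\Delta/4\) in case (b), and at least \(\Delta\) in case (c). Finally, \(\kappa\le1+\|M\|^2/\rho\). \(\square\)

We now describe the methods to which our estimates apply. Let \(N\) bound the dimensions of a problem and the absolute values of the numerators and denominators of its data. Set
\[
\Lambda=\log(N/\varepsilon).
\]
Call a method *shallow* if its initialization and each of its iterations can be performed by uniform Boolean circuits of size polynomial in \(N\) and \(\Lambda\), and of depth polynomial in \(\log N\) and \(\log\Lambda\). These circuits may read all the data and a memory of polynomial length. They may use random bits, in which case we require success with probability at least \(2/3\).

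Matrix products and solutions of linear systems can be computed by such circuits [6]. A shallow iteration may therefore solve polynomially many Newton systems at once, with arbitrary efficiently parallelizable weights, corrections, and line searches. Iterates may be kept to polynomially many digits. Path-following from the analytic center solves (1), (2) in \(O(\sqrt m\,\Lambda)\) iterations of this kind [9], [17]. For \(\rho>0\), the accelerated projected gradient method needs \(O(\sqrt\kappa\,\Lambda)\) of them [16].

If P = NC, then one shallow iteration suffices. Some complexity assumption is thus unavoidable at present. We use the following one.

**Assumption (S).** There are no constants \(\theta>0\) and \(C\) such that, for all \(s\) and \(T\), uniform randomized circuits of size \((sT)^C\) and depth \(s^CT^{1-\theta}\) compute the first bit of \(f^T(z)\), with probability at least \(2/3\), for every circuit \(f\) of size \(s\) and every \(z\).

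**Remark.** This is a weak, worst-case form of the sequentiality assumptions in [19] and [4]. If it fails, then \(T\) successive squarings modulo an integer of unknown factorization can be performed with polynomial work and depth \(T^{1-\theta/2}\), once \(T\) exceeds a fixed power of the length of that integer. The same applies to \(T\) iterations of any hash function.

**Theorem 3.2.** *Assume (S), and let \(k\ge0\) be any constant.*

(a) *For \(0\le\alpha<\frac13\), no shallow method solves all problems (1), (2) in \(O(m^\alpha\Lambda^k)\) iterations.*

(b) *For \(0\le\alpha<\frac12\), no shallow method solves all problems (1), (2) with \(\rho>0\) in \(O(\kappa^\alpha\Lambda^k)\) iterations.*

**Proof.** Apply such a method to the problem of Corollary 3.1. Here \(N\le(sT)^C\) and \(\Lambda=O(\log sT)\). The construction of the problem and each iteration have size \((sT)^{O(1)}\) and depth \((\log sT)^{O(1)}\).

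In case (a), choose \(\delta\) so that \(\alpha(3+\delta)<1\). By (23), we compute the first bit of \(f^T(z)\) with polynomial size and depth
\[
s^{O(1)}\,T^{\alpha(3+\delta)}(\log T)^{O(1)}.
\]
In case (b), the depth is \(s^{O(1)}T^{2\alpha}(\log T)^{O(1)}\). Each of these bounds contradicts (S). \(\square\)

**Theorem 3.3.** *Assume (S). For \(0\le\alpha<\frac13\) and any constant \(k\), no shallow method solves all linear programs with \(m\) inequalities in \(O(m^\alpha\Lambda^k)\) iterations. This remains true if the feasible set contains a given ball of radius \(\frac12\) and has diameter at most \(N\).*

**Proof.** Take \(M\) and \(b\) from Theorem 3.1 with \(q=T\). Let \(Z\le(sT)^C\) be an integer bound for \(\max_i|(Mu-b)_i|\) on the unit cube. Consider the problem
\[
\zeta\to\min,\qquad -\zeta\le(Mu-b)_i\le\zeta,\qquad 0\le u_j\le1,\qquad \zeta\le Z+2.
\]
It has at most \(s^CT^{3+\delta}\) inequalities. Its feasible set has diameter at most \((sT)^C\) and contains the ball of radius \(\frac12\) about \((\frac12,\ldots,\frac12,Z+1)\).

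The optimal value is zero in case (b) of Theorem 3.1. In case (c), its square is at least \(\Delta\) divided by the number of rows of \(M\). Accuracy \((sT)^{-C}\) therefore distinguishes the two cases, and we conclude as in Theorem 3.2. \(\square\)

**Remark.** A logarithmic number of outer iterations is possible when each of them solves a nonlinear recentering problem, as in [24]. Under (S), Theorem 3.3 shows that such recentering cannot be shallow.

## 4. Example

Consider the time-invariant LQ problem with bounded inputs:

\[
\sum_{j=1}^{T}y(j)^{\mathsf T}Qy(j)+y(T)^{\mathsf T}Q_{\mathrm f}\,y(T)+\rho\sum_{j=0}^{T-1}|u(j)|^2\to\min, \tag{24}
\]
\[
y(j+1)=Ay(j)+Bu(j),\qquad y(0)=y_0, \tag{25}
\]
\[
0\le u_i(j)\le1,\qquad i=1,2,\ldots,n. \tag{26}
\]

Here \(Q\) and \(Q_{\mathrm f}\) are nonnegative definite. We include \(T\) among the dimensions bounded by \(N\). For \(\rho>0\), let \(\kappa\) be the condition number of the cost as a function of the inputs.

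Without (26) the problem is a linear system and is solved in one shallow iteration. The same is true of the time-dependent LQ problems that arise as Newton steps. Parallel solvers for constrained control, such as [23], distribute these LQ problems over the horizon. Our results concern the number of LQ problems that must be solved one after another.

**Proposition 4.1.** *With \(M\) and \(b\) as in Theorem 3.1, the problem (1), (2) has the form (24)–(26), with horizon \(T\) and with state and input dimensions at most \(s^Cq^{2+\delta}\). For fixed \(\delta\), the matrices \(A,B,Q,Q_{\mathrm f}\) depend only on \(f\) and \(q\).*

**Proof.** Let \(u(j)\) consist of the blocks of pass \(j+1\). Let \(y(j+1)\) have four components: the constant 1, the output (18) of the last instruction of this pass, the mass \(\mu(X_0)\) of that instruction, and the residuals of the equations of the pass.

These components are linear functions of \(y(j)\) and \(u(j)\), and the functions are the same for every \(j\). Take \(y_0=(1,c(z^0),0,0)\). Let \(Q\) be the orthogonal projection onto the fourth component, and \(Q_{\mathrm f}\) the orthogonal projection onto the third. Then (24) coincides with (1). \(\square\)

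**Theorem 4.1.** *Assume (S). Let \(0\le\alpha<1\), and let \(k\) be any constant. No shallow method solves all problems (24)–(26) with \(\rho>0\) in a number of iterations bounded by any one of*

\[
O(T^\alpha\Lambda^k),\qquad O(n^{\alpha/2}\Lambda^k),\qquad O(\kappa^{\alpha/2}\Lambda^k). \tag{27}
\]

**Proof.** Combine Corollary 3.1 and Proposition 4.1, choosing \(\delta\) so that \(\alpha(1+\delta/2)<1\). Each expression in (27) is then at most \(s^{O(1)}T^{1-\theta}\) for some \(\theta>0\). This contradicts (S), as in Theorem 3.2. \(\square\)

Thus, under (S), the number of successive LQ problems may have to be almost as large as the horizon. The exponent \(\frac12\) in the fast gradient estimate for predictive control [18] cannot be lowered by any shallow method. The state dimension in these examples grows with the horizon.

**Remark.** Other choices of \(q\) exhibit the product \(\sqrt n\,\log(1/\varepsilon)\). Fix \(0<a<1\), and take \(q=\lceil T^a\rceil\), \(\rho=0\), and \(\varepsilon=\Delta/4\). Then
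\[
\Lambda=O(T^{1-a}+\log sT),\qquad \sqrt n\,\Lambda\le s^{O(1)}T^{1+\delta}.
\]
Given \(\alpha<1\), choose \(\delta\) with \(\alpha(1+\delta)<1\). Under (S), no shallow method solves even this one family of problems in \(O((\sqrt n\,\Lambda)^\alpha)\) iterations.

The lower bound also applies to continuous-time control with integral quadratic constraints. Let \(M_j\) consist of the columns of \(M\) belonging to \(u(j)\), and let \(\mathbf 1\) be the vector of ones. Consider the system
\[
\dot y=M_jv\ \text{ on }[j,j+1),\quad 0\le j<T,\qquad \dot y=0\ \text{ on }[T,T+1],\qquad y(0)=\tfrac12M\mathbf 1-b,
\]
and the problem

\[
\int_T^{T+1}|y|^2\to\min,\qquad \int_j^{j+1}v_i^2\le\frac14,\quad 1\le i\le n,\quad 0\le j<T. \tag{28}
\]

By the Cauchy–Schwarz inequality, the numbers \(u_i(j)=\frac12+\int_j^{j+1}v_i\) lie in \([0,1]\). Piecewise constant controls attain every point of the cube, and the cost equals \(|Mu-b|^2\). Hence Theorem 3.2(a) holds for the problems (28), which have \(m=nT\) integral constraints. They are of the type treated in [9], except that the weights are semidefinite and the coefficients are piecewise constant.

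## 5. Concluding Remarks

We have shown that a bound-constrained quadratic problem, solved to inverse polynomial accuracy, can carry out almost \(m^{1/3}\) and almost \(\sqrt\kappa\) successive applications of an arbitrary small circuit. Under (S), this gives lower bounds for all shallow methods, in quadratic programming, linear programming, and constrained LQ control. The exponent of \(\kappa\) is optimal. The exponent of \(m\) lies between \(\frac13\) and \(\frac12\).

A better fingerprint alone will not close this gap. By Proposition 2.2, the unit vectors \(c(z)\) have pairwise inner products between 0 and \(1/q\). Any family of at least \(q^2\) such vectors spans a space of dimension at least \(q^2/2\) (see [2]). Our construction also leaves open whether the number of LQ problems must grow like a power of the horizon when the state and input dimensions are fixed.
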